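# Limits of Incremental Elicitation of Choquet Capacities for Choice, Ranking and Sorting Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Incremental elicitation of a Choquet capacity consists in questioning a decision maker until a decision with small regret can be certified. Benabbou, Perny and Viappiani select each query by looking one step ahead, and leave open the optimization of whole sequences of queries. We study how close a polynomial-time strategy can come to the shortest questionnaire for a given list of $m$ alternatives, when an additive slack $\varepsilon$ is allowed on the regret.

For choice, the one-step rule may never terminate. We give a strategy that is within a factor $O(\log m)$ of the optimum for every fixed $\varepsilon>0$, even if the optimum may request exact utilities, randomize, and fail half of the time. For $\varepsilon<1/3$ this factor is necessary, unconditionally against that benchmark, and unless P = NP against the shortest certified questionnaire. For ranking and sorting with $\varepsilon<1/4$, the planted clique hypothesis rules out every factor $m^{1/2-\gamma}$ with $\gamma>0$. If initial preference statements are allowed, the Small Set Expansion Hypothesis and NP $\not\subseteq$ BPP rule out $m^{1-\gamma}$, with slack $m^{-\gamma}$ for sorting and no slack for ranking.

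*Keywords:* Choquet integral, incremental elicitation, minimax regret, query complexity, hardness of approximation.

## 1. Introduction

The attention of the Decision Maker (DM) is the scarcest resource in decision support. This is especially true with a Choquet integral, whose capacity has one parameter per coalition of criteria. Regret-based elicitation [2, 3] saves questions by stopping as soon as one decision is nearly optimal for all the remaining parameter values.

Benabbou, Perny and Viappiani [1] made this approach practical for general capacities. Their queries compare the weight of one coalition with a number, which makes regrets easy to compute. Each query is selected for its immediate worst-case effect on the regret, and the resulting questionnaires are evaluated experimentally. In their conclusion, they propose to evaluate queries sequentially, while expecting this to be prohibitive in most cases. It was later observed that bisection needs only polynomially many queries [4]. Such a bound does not say whether a much shorter questionnaire exists for the alternatives at hand.

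We therefore compare efficient strategies with the optimal sequential strategy *for the same instance*. The three settings of [1] behave differently.

*Choosing* admits nearly optimal questionnaires (Section 3). The myopic rule can run forever with four criteria and six alternatives (Proposition 1). With the same type of queries and any fixed positive slack, our strategy is within $O(\log m)$ of optimal on every instance (Proposition 3). Richer queries, randomization, unlimited computation and giving up the guarantee can together save no more than this factor. Proposition 4 gives matching lower bounds.

*Sorting* has very simple regret computations, but good questionnaires are hard to find (Section 4). Under the planted clique hypothesis, a factor $m^{1/2-\gamma}$ is out of reach for every slack below $1/4$ (Proposition 7). Under the Small Set Expansion Hypothesis and NP $\not\subseteq$ BPP, so is a factor $m^{1-\gamma}$, with initial statements and slack $m^{-\gamma}$ (Proposition 6).

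*Ranking* is treated in [1] as iterated choice, but its complexity resembles that of sorting. The first of these two bounds holds for ranking as well, and the second holds without slack.

## 2. Background and notations

### 2.1. Choquet integrals and queries

Let $N=\{1,\dots,n\}$ be the set of criteria and $X$ an explicit list of $m\ge2$ alternatives in $[0,1]^n$. A *capacity* is a monotone function $v:2^N\to[0,1]$ with $v(\emptyset)=0$ and $v(N)=1$. The *level sets* of a vector $x$ are the nested sets $\{i:x_i\ge t\}$ for $0<t\le1$, and its Choquet integral is

$$C_v(x)=\int_0^1 v(\{i:x_i\ge t\})\,dt .$$

The indicator vector $1A0$ of a coalition $A$ has value $v(A)$.

**Definition 1.** The *elementary query* $(A,\lambda)$ asks the DM to compare $1A0$ with $(\lambda,\dots,\lambda)$. The answer *yes* means $v(A)\ge\lambda$, and *no* means $v(A)\le\lambda$. An *evaluation query* names any vector $a\in[0,1]^n$ and reveals $C_v(a)$ exactly.

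Elementary queries are those of [1]. One evaluation answers an elementary query or an assignment query, and two evaluations answer any pairwise comparison.

An *instance* consists of $X$, the category thresholds in the case of sorting, and a consistent, possibly empty, list $\mathcal P$ of initial answers to elementary queries. All input numbers are rational. As in [1], let $l(A)$ be the largest lower bound stated for a subset of $A$, and $u(A)$ the smallest upper bound stated for a superset of $A$, normalization included. The admissible capacities are exactly those with $l\le v\le u$.

### 2.2. Optimal questionnaires

For a given $v$, the *regret* of a decision is:

- for the choice of $z$, the value $\max_{y\in X}C_v(y)-C_v(z)$;
- for a ranking, the largest $C_v(y)-C_v(x)$ with $x$ placed before $y$;
- for a sorting, the largest distance from $C_v(x)$ to the interval of the category assigned to $x$.

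These are the quantities controlled in [1]. A decision is *$\delta$-certified* if its regret is at most $\delta$ for every capacity compatible with $\mathcal P$ and the answers received.

**Definition 2.** For a given instance and a tolerance $\delta\ge 0$:

- $D_\delta$ is the least worst-case number of elementary queries with which a deterministic strategy reaches a $\delta$-certified decision.
- $R_\delta$ is the least worst-case number of evaluation queries with which a randomized strategy has, for every admissible $v$, regret at most $\delta$ with probability at least $1/2$.

Neither definition limits computation time. We have $R_\delta\le\min\{D_\delta,m\}$.

**Definition 3.** A deterministic strategy, given an instance and $\delta$, is *$(\rho,\varepsilon)$-competitive* if, for all sufficiently large $m$, it always reaches a $(\delta+\varepsilon)$-certified decision within $\rho\,(D_\delta+1)$ queries. Here $\rho$ and $\varepsilon$ may depend on $m$. The strategy is *efficient* if it runs in polynomial time.

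Our algorithm uses only elementary queries. Our hardness results hold even for strategies that use evaluation queries.

## 3. Choice with a Choquet integral

### 3.1. The myopic strategy may not terminate

The strategy of [1, Section 3.4] selects the elementary query that minimizes the minimax regret after the less favorable answer. A faster variant searches only the level sets of the current recommendation and of its strongest opponent. A fallback rule applies when no query guarantees a strict decrease.

**Example 1.** Let $N=\{1,2,3,4\}$ and $\mathcal P=\emptyset$. For $i\in\{1,2\}$ and $h\in\{3,4\}$, let $x^i$ have performance $0.6$ on $i$ and $0.5$ elsewhere. Let $y^{ih}$ have performance $1$ on $i$, $0.9$ on $h$ and $0$ elsewhere. Then

$$C_v(x^i)=0.5+0.1\,v(\{i\}),\qquad C_v(y^{ih})=0.1\,v(\{i\})+0.9\,v(\{i,h\}).$$

Bisection on these six coalitions gives $D_\delta\le6\lceil\log_2(1/\delta)\rceil$ for $0<\delta<1$.

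**Proposition 1.** *In Example 1, suppose that the DM's capacity is zero on all proper subsets of $N$. In exact arithmetic, both variants of the myopic strategy keep the minimax regret above $0.4$ forever.*

The proof is given in the Appendix. The strategy collects an infinite sequence of small guaranteed gains and never starts on a large gain that requires several queries.

### 3.2. A lower bound for every instance

We now replace the regret by a better measure of progress. Fix $0<\varepsilon\le1$ and $K=\lceil5/\varepsilon\rceil$, and call $\{0,1/K,\dots,1\}$ the *grid*. Write $x[j]=\{i:x_i\ge j/K\}$. The integrand defining $C_v(x)$ is nonincreasing with values in $[0,1]$, so

$$C_v(x)-\frac1K\ \le\ \frac1K\sum_{j=1}^K v(x[j])\ \le\ C_v(x). \tag{1}$$

Consider any stage of an elicitation by elementary queries, with current bounds $l$ and $u$. Put

$$L=\max_{z\in X}C_l(z),\qquad \theta=L+\delta+3/K .$$

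**Definition 4.** A *challenge* is an alternative $y\in X$ together with grid values $\lambda_1\ge\dots\ge\lambda_K$ such that $\lambda_j\le u(y[j])$ for all $j$ and $\frac1K\sum_j\lambda_j>\theta$. A pair $(A,\lambda)$ *refutes* this challenge if $y[j]\subseteq A$ and $\lambda_j>\lambda$ for some $j$.

Let $\Phi$ be the number of challenges, so that $\Phi\le m\binom{2K}{K}\le m4^K$. Let $g(A,\lambda)$ be the number refuted by $(A,\lambda)$. These challenges disappear if the DM answers *no* to $(A,\lambda)$. The function $g$ is nondecreasing in $A$ and nonincreasing in $\lambda$. It is zero when $\lambda$ is the largest grid value not exceeding $u(A)$.

When $\Phi>0$, define for each integer $k\ge1$

$$p_k(A)=\min\{\lambda\text{ in the grid}: g(A,\lambda)<\Phi/k\},\qquad w_k=\max\{l,p_k\}.$$

By the properties of $g$, the function $p_k$ is monotone and $p_k\le u$. Hence $w_k$ is an admissible capacity. It describes a DM whose answers refute few challenges. If this DM also likes no alternative, every questionnaire must be long.

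**Proposition 2.** *Suppose that $\Phi>0$ and $C_{w_k}(z)\le\theta-\delta$ for all $z\in X$. Then $k<M$, where*

$$M=\min\{D_\delta+K,\ 2K(R_\delta+1)\}$$

*and $D_\delta$, $R_\delta$ refer to the initial instance.*

*Proof.* Write $p=p_k$ and $w=w_k$. For a challenge $\sigma=(y,\lambda_1,\dots,\lambda_K)$, let

$$v_\sigma(A)=\max\big(\{w(A)\}\cup\{\lambda_j:y[j]\subseteq A\}\big).$$

This function is monotone and lies between $l$ and $u$. It is therefore admissible at the current stage, and hence for the initial instance. By (1), $C_{v_\sigma}(y)>\theta$.

If $v_\sigma(A)\ne w(A)$, then $(A,p(A))$ refutes $\sigma$. This gives:

(a) For any coalition $A$, fewer than $\Phi/k$ challenges have $v_\sigma(A)\ne w(A)$.

Now take any vector $a$ and group its level sets by their value under $p$. In the group of value $1$, both $v_\sigma$ and $w$ equal $1$. There are at most $K$ other groups. If $v_\sigma$ and $w$ differ on a member of such a group, then $(A',p(A'))$ refutes $\sigma$, where $A'$ is the largest member of the group. This gives:

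(b) For any vector $a$, fewer than $K\Phi/k$ challenges have $C_{v_\sigma}(a)\ne C_w(a)$.

Run a strategy achieving $D_\delta$ against $w$, and let $z$ be its choice. Suppose some $v_\sigma$ agrees with $w$ on all queried coalitions and on the value of $z$. Then $v_\sigma$ is compatible with the answers and gives $z$ a regret greater than $\theta-(\theta-\delta)=\delta$, which is impossible. By (a) and (b), we obtain $\Phi<(D_\delta+K)\Phi/k$, that is, $k<D_\delta+K$.

Next, take a strategy achieving $R_\delta$, fix its random bits and run it against $w$. By (b), fewer than $K(R_\delta+1)\Phi/k$ challenges change an answer or the value of the chosen alternative. For every other $\sigma$, the run against $v_\sigma$ is identical and ends with regret greater than $\delta$. Averaging over the random bits and over $\sigma$, some $v_\sigma$ causes failure with probability greater than $1-K(R_\delta+1)/k$. This probability is at most $1/2$, so $k<2K(R_\delta+1)$. □

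### 3.3. A nearly optimal query generation strategy

Proposition 2 shows that, for some $k\le M$, an alternative $z$ is attractive under $w_k$. Algorithm 1 asks the DM to confirm this. A confirmation raises $L$, and any denial removes many challenges.

**Algorithm 1: Interactive choice by refuting challenges**

1. If $\Phi=0$, return an alternative maximizing $C_l$.
2. Find the least $k\ge1$ for which some $z\in X$ has $C_{w_k}(z)>L+3/K$. Fix such a $z$, and set $\mu_j=p_k(z[j])-1/K$ for $j=1,\dots,K$.
3. For $j=1,\dots,K$, if $\mu_j>l(z[j])$, ask $(z[j],\mu_j)$ and update $l$ and $u$. Leave this loop at the first *no*.
4. Recompute $L$, $\theta$ and $\Phi$, and go to step 1.

The algorithm does not need to know $D_\delta$ or $R_\delta$.

**Proposition 3.** *For every choice instance, every $\delta\ge0$ and every $0<\varepsilon\le1$, Algorithm 1 returns a $(\delta+\varepsilon)$-certified alternative after at most*

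$$K(\ln m+2K)\cdot\min\{D_\delta+K,\ 2K(R_\delta+1)\}$$

*elementary queries, where $K=\lceil5/\varepsilon\rceil$. Its running time is polynomial in the input size and $1/\varepsilon$. In particular, for fixed $\varepsilon$,*

$$R_{\delta+\varepsilon}\le D_{\delta+\varepsilon}=O\big((R_\delta+1)\log m\big).$$

*Proof. Correctness.* Suppose $\Phi=0$ and let $y\in X$. Round each $u(y[j])$ down to the grid. The resulting sequence is nonincreasing, and by (1) its mean is at least $C_u(y)-2/K$. It is not a challenge, so $C_u(y)\le\theta+2/K$. The returned alternative has value at least $L$. Its regret is therefore at most $\delta+5/K\le\delta+\varepsilon$.

*Number of queries.* Call one execution of steps 2–4 a round. By Proposition 2, each round has $k\le M$. Over time $u$ can only decrease and $\theta$ can only increase, so no new challenge appears.

Suppose a round ends with a *no* to $(z[j],\mu_j)$. The value $\mu_j$ is a grid value below $p_k(z[j])$, so at least $\Phi/k\ge\Phi/M$ challenges disappear. Since $\Phi$ is an integer, there are at most $M\ln(m4^K)+1$ such rounds.

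After any other round, the new lower bound $l'$ satisfies $l'(z[j])\ge w_k(z[j])-1/K$ for all $j$. By (1),

$$C_{l'}(z)\ge C_{w_k}(z)-2/K>L+1/K .$$

There are fewer than $K$ such rounds.

Since $M\ge K\ge5$, the number of rounds is at most $M\ln(m4^K)+K\le M(\ln m+2K)$. Each round contains at most $K$ queries.

*Running time.* For each $y$, the challenges can be counted by dynamic programming over the index $j$, the value $\lambda_j$ and the partial sum. This requires $O(K^4)$ states. To compute $\Phi-g(A,\lambda)$, repeat the count with the additional constraint $\lambda_j\le\lambda$ whenever $y[j]\subseteq A$. The function $p_k$ is needed only on level sets of alternatives in $X$, and only for $k\le M\le2K(m+1)$. □

### 3.4. The logarithmic factor is necessary

We use the following consequence of [8]: for some $c_0>0$, it is NP-hard to approximate a minimum dominating set in an $n$-vertex graph within $c_0\ln n$.

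**Proposition 4.** *Consider choice problems with $\mathcal P=\emptyset$, $\delta=1/2$ and $0\le\varepsilon<1/3$.*

*(i) For infinitely many $m$, there is an instance with $R_\delta=0$ on which reaching a $(\delta+\varepsilon)$-certified choice requires at least $\log_2m-2$ evaluation queries in the worst case.*

*(ii) For some $c>0$, no efficient strategy is $(c\ln m,\varepsilon)$-competitive unless P = NP.*

*Proof.* Let $(B_h)$ be a family of proper subsets covering $N$, and let $c^*$ be the least size of a subcover. The alternatives are the vectors $y^i=1\{i\}0$ and the vectors $z^h$ equal to $2/3$ on $B_h$ and $1/6$ elsewhere. Thus $C_v(z^h)=1/6+v(B_h)/2$.

First, $D_{1/2}\le c^*$. Indeed, ask $(B_h,2/3)$ for the members of a smallest cover. After a *yes*, $z^h$ has value at least $1/2$, and hence regret at most $1/2$. If all answers are *no*, every alternative has value at most $2/3$, and any $z^h$ has regret at most $1/2$.

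Second, let $v_0(A)=0$ if $A$ is contained in some $B_h$, and $v_0(A)=1$ otherwise. Suppose that $q$ evaluations answered by $v_0$ certify a regret below $5/6$. For each evaluated vector, and for the chosen alternative, select a set $B_h$ containing its largest level set of $v_0$-value zero, if there is one.

These at most $q+1$ sets cover $N$. Otherwise, take an uncovered criterion $i$ and raise $v_0$ to $1$ on all coalitions containing $i$. No answer changes and the chosen alternative keeps a value of at most $1/6$, whereas $y^i$ now has value $1$. This contradicts the certificate.

For (i), use the classical integrality gap example for set cover [9]. Take $d\ge2$, $N=\mathbb F_2^d\setminus\{0\}$ and $B_h=\{i:\langle h,i\rangle=1\}$ for $h\ne0$. Then $m<2^{d+1}$. Fewer than $d$ linear forms have a common nonzero root, so $q+1\ge d>\log_2m-1$.

On the other hand, fix $v$ and let $i$ maximize $\beta=v(\{i\})$. A uniformly random $B_h$ contains $i$ with probability greater than $1/2$. In that case $z^h$ loses at most $\beta-1/6-\beta/2\le1/3$ against the unit vectors, and at most $1/2$ against the other alternatives. Hence $R_{1/2}=0$.

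For (ii), let the $B_h$ be the closed neighborhoods of a graph with no universal vertex, so that $m=2n$. Simulating an efficient $(\rho,\varepsilon)$-competitive strategy against $v_0$ yields a dominating set of size at most $\rho(c^*+1)+1\le(2\rho+1)c^*$. For $\rho=c\ln m$ with $c$ small enough, this implies P = NP. □

## 4. Ranking and sorting with a Choquet integral

Algorithm 1 asks only about level sets of the alternatives. In sorting, the best query may instead concern a coalition lying *between* two level sets of many alternatives, so that either answer is informative about all of them. We show that finding such coalitions is a biclique problem.

### 4.1. Instances built from bipartite graphs

Let $H$ be a bipartite graph with sides $V$ and $V'$, and let $\Gamma(j)\subseteq V$ be the neighborhood of $j\in V'$. An *$s\times s$ biclique* is a complete bipartite subgraph with $s$ vertices on each side.

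Fix an integer $T\ge1$. The criteria form $T$ disjoint blocks, each a copy of $V\cup\{\bullet\}$. Let $S_\tau$ be the union of the first $\tau$ blocks. For $B\subseteq V$, let $B^\tau$ be the union of $S_{\tau-1}$ and the copy of $B$ in block $\tau$. The initial statements are $v(S_\tau)=\tau/T$ for $0<\tau<T$, each expressed by two inequalities. In particular, $\mathcal P=\emptyset$ when $T=1$.

A sequence of edges $(i_1,j_1),\dots,(i_T,j_T)$ defines the sets $b_\tau=\{i_\tau\}^\tau$ and $a_\tau=\Gamma(j_\tau)^\tau$. They form a chain $b_1\subseteq a_1\subseteq b_2\subseteq\dots\subseteq a_T$. The associated alternative $x$ is the average of their $2T$ indicator vectors. For admissible $v$,

$$C_v(x)=\frac1{2T}\sum_{\tau=1}^T\big(v(b_\tau)+v(a_\tau)\big)\in\Big[\frac12-\frac1{2T},\ \frac12+\frac1{2T}\Big]. \tag{2}$$

We sort these alternatives into two categories separated by the threshold $1/2$, and put $\delta_T=\frac1{2T}-\frac1{4T^2}$.

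Say that $B\subseteq V$ *splits* the edge $(i,j)$ if $i\in B\subseteq\Gamma(j)$. If $B$ splits the $\tau$-th edge of $x$, then $b_\tau\subseteq B^\tau\subseteq a_\tau$. Either answer to the query

$$\big(B^\tau,\ (\tau-\tfrac12)/T\big) \tag{3}$$

then moves one endpoint of the interval in (2) inward by at least $1/(4T^2)$. This single query gives a $\delta_T$-certified assignment for every such $x$.

We now describe a DM against whom many queries are needed unless a biclique is discovered. For $1\le s\le|V|$, let $f_\tau(A)=1$ if $B^\tau\subseteq A$ for some $B\subseteq V$ of size $s$, and $f_\tau(A)=0$ otherwise. The capacity $v_s=\frac1T\sum_\tau f_\tau$ is admissible and computable in polynomial time.

**Proposition 5.** *Given $q$ evaluation queries answered by $v_s$, one can in polynomial time either find an $s\times s$ biclique of $H$, or mark at most $2qs$ vertices at each position $\tau$ so that the following holds. Call an alternative unmarked if neither $i_\tau$ nor $j_\tau$ is marked at position $\tau$, for any $\tau$.*

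*(a) Either assignment of an unmarked alternative has regret $1/(2T)$ for some compatible capacity.*

*(b) If $T=1$ and two unmarked alternatives come from edges $(i,j)$ and $(i',j')$ with $i'\notin\Gamma(j)$, some compatible capacity gives them the values $0$ and $1$ respectively.*

*Proof.* Consider an evaluated vector and a position $\tau$. Let $A^-$ be its largest level set with $f_\tau=0$, and $A^+$ its smallest level set with $f_\tau=1$. If either does not exist, omit the corresponding step.

Mark every $i\in V$ with $\{i\}^\tau\subseteq A^-$. There are fewer than $s$ of them. Mark every $j\in V'$ with $A^+\subseteq\Gamma(j)^\tau$. The set $A^+$ contains some $B^\tau$ with $|B|=s$, and every such $j$ is adjacent to all of $B$. Hence there are fewer than $s$ of them, or we have found a biclique.

For (a), take an unmarked alternative and define

$$f_\tau^+(A)=\max\{f_\tau(A),\mathbf 1[b_\tau\subseteq A]\},\qquad f_\tau^-(A)=\min\{f_\tau(A),\mathbf 1[A\not\subseteq a_\tau]\}.$$

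Both functions are monotone. They agree with $f_\tau$ on all level sets of the evaluated vectors, because the alternative is unmarked. They also agree with $f_\tau$ on $S_0,\dots,S_T$, because $b_\tau\not\subseteq S_{\tau-1}$ and $S_\tau\not\subseteq a_\tau$.

Their averages $v^+$ and $v^-$ over $\tau$ are therefore compatible capacities. We have $v^+(b_\tau)\ge\tau/T$ and $v^-(a_\tau)\le(\tau-1)/T$ for every $\tau$. Thus both endpoints in (2) are attained.

For (b), take $\max\{f_1^-(A),\mathbf 1[i'\in A]\}$, where $f_1^-$ is defined from the first alternative. This capacity is compatible for the same reasons. It equals $0$ on $\Gamma(j)$ and $1$ on $\{i'\}$. □

### 4.2. A nearly linear lower bound

Maximum Balanced Biclique asks for an $s\times s$ biclique with $s$ as large as possible. Manurangsi [11, Theorem 3] proved that, under the Small Set Expansion Hypothesis (SSEH) [10] and NP $\not\subseteq$ BPP, it cannot be approximated in polynomial time within $m^{1-\alpha}$ on graphs with $m$ vertices per side, for any $\alpha>0$. His reduction also excludes bounded-error randomized algorithms.

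**Proposition 6.** *Assume SSEH and NP $\not\subseteq$ BPP, and let $0<\gamma<1$. When initial statements are allowed, no efficient strategy is $(m^{1-\gamma},m^{-\gamma})$-competitive for sorting into two categories, and none is $(m^{1-\gamma},0)$-competitive for ranking.*

*Proof.* Put $\alpha=\gamma/8$ and let $H$ have $m$ vertices per side. If its largest balanced biclique has side less than $m^{1-\alpha}$, a single edge is an $m^{1-\alpha}$-approximation. Assume therefore that $H$ has a biclique $I\times J$ with $|I|,|J|\ge m^{1-\alpha}$. It suffices to find, with high probability, a biclique of side $s=\lceil m^\alpha\rceil$.

Let $T=\lceil2m^{2\alpha}\ln m\rceil$. Build $m$ alternatives, drawing all their edges independently and uniformly from $H$. Two properties hold with probability $1-o(1)$.

- A random edge lies in $I\times J$, and so is split by $I$, with probability at least $m^{-2\alpha}$. A given alternative has no such edge with probability at most $m^{-2}$. Thus every alternative has one, and the $T$ queries (3) with $B=I$ give $D_{\delta_T}\le T$.
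- Since $H$ has at least $m^{2-2\alpha}$ edges, a random edge contains a given vertex with probability at most $m^{2\alpha-1}$. By Chernoff's bound and a union bound, each vertex occurs at each position in at most $2m^{2\alpha}$ alternatives.

Run the supposed sorting strategy against $v_s$ with tolerance $\delta_T$. For large $m$, we have $m^{-\gamma}<1/(4T^2)$. The strategy therefore certifies a regret below $1/(2T)$ after $q=O(m^{1-\gamma}T)$ queries. If Proposition 5 finds no biclique, the number of marked alternatives is at most

$$T\cdot2qs\cdot2m^{2\alpha}=O(m^{1-\alpha}\ln^2m)<m .$$

This contradicts Proposition 5(a). Hence the required biclique is found.

For ranking, replace the $h$-th alternative $x$ by two vectors: $(x+(h-1)\mathbf 1)/m$ and the constant vector of value $(h-\frac12)/m$. Both have values in $[\frac{h-1}m,\frac hm]$, so ordering the pairs by decreasing $h$ causes no regret. Ordering the two members of a pair amounts to assigning $x$ to a category, with regret divided by $m$.

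Thus $D_{\delta_T/m}\le T$ for this instance with $2m$ alternatives, and any $(\delta_T/m)$-certified ranking yields a $\delta_T$-certified sorting. The preceding count applies unchanged. □

For sorting, the exponent is essentially optimal as $\gamma\to0$. Bisecting every $v(x[j])$ to precision $1/K$ certifies regret $\varepsilon$ with $O(mK\log K)$ queries, which is $O(m^{1+\gamma}\log m)$ for $\varepsilon=m^{-\gamma}$. With the same slack, Proposition 3 gives a factor $O(m^{3\gamma})$ for choice.

### 4.3. A lower bound with constant slack

The separation from choice persists with constant slack and no initial statements. We use the *planted clique hypothesis* in its search form. Let $0<\kappa<1/2$, and add a clique on a uniformly random set of $\lceil m^\kappa\rceil$ vertices to the random graph $G(m,1/2)$. The hypothesis states that, for every such $\kappa$, no randomized polynomial-time algorithm recovers this set with probability $m^{-O(1)}$ for all large $m$. See [12] for the equivalence of this form with other usual forms.

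**Proposition 7.** *Assume the planted clique hypothesis, and let $0<\gamma<1/2$ and $0\le\varepsilon<1/4$. No efficient strategy is $(m^{1/2-\gamma},\varepsilon)$-competitive for sorting or for ranking. This holds with $\mathcal P=\emptyset$, performances in $\{0,\frac12,1\}$, and tolerance $\delta=1/4$ for sorting or $\delta=3/4$ for ranking.*

The proof, given in the Appendix, hides the unknown clique among additional random cliques. Adding cliques to a planted instance is also used in the study of planted coloring [13].

## 5. Discussion and conclusions

For choice, the elementary queries introduced in [1] are close to the best possible. Up to a fixed slack and a logarithmic factor, they match exact evaluations on every instance. The rule for selecting them, however, can be improved from non-termination to near-optimality. For ranking and sorting, a comparable efficient rule would contradict the planted clique hypothesis.

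Our analysis of choice builds on an idea from query learning: if no query makes progress, the uninformative answers provide a lower bound. This idea appears in the work of Hegedüs [5] and Hellerstein et al. [6]. Guillory and Bilmes [7] use it to obtain a general worst-case guarantee for interactive covering. Their factor is logarithmic in the number of hypotheses, and their algorithm examines all queries. Here the level sets of $m$ alternatives can already carry $2^m$ distinct hypotheses, and there are $2^n$ coalitions. Counting challenges avoids the first obstacle. The monotonicity of $p_k$ makes the uninformative answers those of an actual DM, and reduces the search to the alternatives themselves.

Other related work includes the NP-completeness of optimal vote elicitation [14], and optimal questioning for the complete identification of a noncompensatory sorting model [15]. We know of no earlier published bounds on approximating the shortest regret-based Choquet questionnaire for a given instance.

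Several questions remain. We have not shown that the dependence on $\varepsilon$ in Proposition 3 is optimal, and we have not tested Algorithm 1 numerically. The instances of Section 4 have many criteria, so they do not exclude good strategies when all coalitions can be enumerated. For ranking and sorting with constant slack, a gap remains between the exponents $1/2$ and $1$. Finally, all our benchmarks are worst cases over the DM's capacity. A Bayesian strategy with a favorable prior, as suggested in [1], may need fewer queries on average.

## Appendix

**Proof of Proposition 1.** We show by induction that the available information always consists of two bounds $v(\{1\})\le u_1$ and $v(\{2\})\le u_2$, with $u_1,u_2>0$. Initially $u_1=u_2=1$. Put $\mu=\min\{u_1,u_2\}$ and write $i'=3-i$.

For $0\le a\le u_i$, let $c_{i,h,a}$ be the capacity equal to $1$ on supersets of $\{i,h\}$, to $a$ on the other sets containing $i$, and to $0$ elsewhere. It is admissible. It gives value $0.9+0.1a$ to $y^{ih}$, value $0.5$ to $x^{i'}$, and value $0$ to $y^{i'3}$ and $y^{i'4}$.

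It follows that every $y^{ih}$ has max regret above $0.9$. The max regret of $x^{i'}$ is exactly $0.4+0.1u_i$, the upper bound being immediate from the formulas of Example 1. The minimax regret is thus $0.4+0.1\mu$.

By symmetry, assume that $x^2$ is recommended and $u_1=\mu$. Both variants may ask $(\{2\},\mu/2)$. After *yes*, the max regret of $x^2$ is at most $\beta=0.4+0.05\mu$. After *no*, the same holds for $x^1$. A strict decrease is guaranteed, so the fallback rule is not used.

Now consider a query $(B,\lambda)$ with $B\notin\{\emptyset,\{1\},\{2\},N\}$. We show that one answer leaves a minimax regret greater than $\beta$.

- *Case $\lambda>1/2$ and $B\subseteq\{i_0,h_0\}$ for some $i_0\in\{1,2\}$, $h_0\in\{3,4\}$.* After *no*, the DM's capacity remains admissible and gives every $y^{ih}$ regret $0.5>\beta$. For each $i$, the capacity $c_{i,h,a}$ with $h\ne h_0$ and $a=\min\{u_i,\lambda\}$ also remains admissible. Since $a>\mu/2$, it gives $x^{i'}$ a regret greater than $\beta$.
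- *All other cases.* After *yes*, the capacity $A\mapsto\max\{c_{i,h,u_i}(A),\lambda\mathbf 1[B\subseteq A]\}$ is admissible. It gives value $0.9+0.1u_i$ to $y^{ih}$, value $0.5$ to $x^{i'}$, and at most $0.45$ to $y^{i'3}$ and $y^{i'4}$. Taking $i=1$ and $i=2$ shows that every alternative has max regret at least $0.4+0.1\mu>\beta$.

Queries on $\emptyset$ or $N$, and queries with $\lambda=0$, guarantee no decrease. The selected query is therefore $(\{i\},\lambda)$ with $i\in\{1,2\}$ and $\lambda>0$. The DM answers *no*, which preserves the induction hypothesis. □

**Proof of Proposition 7.** Put

$$\alpha=\gamma/4,\qquad k=\lceil m^{1/2-\alpha}\rceil,\qquad s=\lceil m^\alpha\rceil,\qquad r=\lceil2(m/k)\ln m\rceil .$$

We are given a graph $G_1$, obtained from $G_0\sim G(m,1/2)$ by planting a $k$-clique $Q_1$. Plant further independent uniform $k$-cliques $Q_2,\dots,Q_r$, and call the result $G$.

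Let $H$ join $i$ and $j$ in two copies of the vertex set whenever they are equal or adjacent in $G$. Use the construction of Section 4.1 with $T=1$ and the $m$ edges $(i,i)$.

*A typical event.* Put $\xi=(\ln m)^{-2}$ and $s_0=(\ln m)^6$. Let $\mathcal E$ be the event that:

1. every vertex belongs to at least one and at most $13\ln m$ of the cliques $Q_t$;
2. for all vertex sets $I,J$ of size at least $s_0$, the fraction of pairs of $I\times J$ adjacent in $G_0$ lies in $[\frac12-\xi,\frac12+\xi]$;
3. for every $t$, each vertex outside $Q_t$ has at most $0.6k$ neighbors in $Q_t$ in the graph $G_0$.

Then $\Pr(\mathcal E)=1-o(1)$. For property 1, the number of cliques containing a vertex is binomial with mean between $2\ln m$ and $2\ln m+1$. It is zero with probability at most $m^{-2}$, and Chernoff's bound handles the upper tail. Chernoff's bound also gives property 3. For property 2, Hoeffding's inequality bounds the failure probability for fixed $I,J$ by $2\exp(-\xi^2|I||J|/4)$. A union bound applies because $|I||J|\ge s_0(|I|+|J|)/2$ and there are at most $m^{|I|+|J|}$ pairs of sets of given sizes.

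*Finding a biclique.* Assume that $\mathcal E$ holds and $m$ is large. The clique $Q_t$ splits $(i,i)$ for every $i\in Q_t$. Hence the $r$ queries $(Q_t,1/2)$ give $D_{1/4}\le r$ for sorting. They also confine every value to an interval of length $3/4$. Ordering by decreasing upper endpoints then gives $D_{3/4}\le r$ for ranking.

Run the supposed strategy against $v_s$. It asks $q\le m^{1/2-\gamma}(r+1)$ queries. If Proposition 5 finds no biclique, it marks at most $2qs=O(m^{1-2\alpha}\ln m)$ vertices, so at least $s$ alternatives are unmarked.

For sorting, this contradicts Proposition 5(a), because $\delta+\varepsilon<1/2$. For ranking, Proposition 5(b) and $\delta+\varepsilon<1$ imply that the vertices of the unmarked alternatives are pairwise adjacent in $G$. In both settings, we therefore obtain an $s\times s$ biclique $I\times J$ of $H$ in polynomial time.

*Meeting the unknown clique.* By property 2, at least $(\frac12-\xi)s^2-s\ge s^2/3$ pairs of $I\times J$ lie in a common planted clique. Some $j\in J$ thus shares a planted clique with at least $s/3$ vertices of $I$. By property 1, some $t$ satisfies

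$$|I\cap Q_t|\ge\frac{s}{39\ln m}. \tag{4}$$

The set $I$ is computed from $G$ alone. Permuting $Q_1,\dots,Q_r$ preserves their joint distribution, the graph $G$ and the event $\mathcal E$. Hence, with probability at least $(1-o(1))/r\ge1/m$, the event $\mathcal E$ holds and (4) holds for $t=1$.

*Recovering it.* In that case, let $Z$ be the set of vertices with more than $(\frac12+\xi)s$ neighbors in $I$ in the input graph $G_1$. By property 2, $|Z\setminus Q_1|<s_0$.

Also by property 2, all but fewer than $s_0$ vertices of $Q_1$ have at least $(\frac12-\xi)|I\setminus Q_1|-s_0$ neighbors in $I\setminus Q_1$. (This is trivial if $|I\setminus Q_1|<s_0$.) By (4), each such vertex has at least

$$\Big(\frac12-\xi\Big)s+\frac12|I\cap Q_1|-s_0-1>\Big(\frac12+\xi\Big)s$$

neighbors in $I$. Therefore $|Q_1\setminus Z|<s_0$.

In $G_1$, members of $Q_1$ now have at least $k-s_0-1$ neighbors in $Z$. By property 3, all other vertices have at most $0.6k+s_0$. Thus $Q_1$ is exactly the set of vertices with at least $0.8k$ neighbors in $Z$. We have recovered it in polynomial time with probability at least $1/m$, contradicting the hypothesis. □
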